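# Sparse Recovery with Fewer than Two Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an $m\times N$ matrix whose entries are independent and symmetric, are not concentrated near zero, and have bounded $p$th moments for some $1\le p<2$. Their distributions are unknown and may all differ. Exhaustive search stably recovers all $s$-sparse vectors from $O(s\ln(eN/s))$ measurements. We give a polynomial-time algorithm that recovers them all, with polynomial amplification of the noise, when $m\ge C(s\ln(eN))^{6/(4+p)+\varepsilon}$. We also prove a lower bound with the same exponent. For $m$ of order $s^{6/(4+p)-\varepsilon}$ and $N$ a large power of $m$, any decoder with such a guarantee solves a planted testing problem on which all tests of low degree fail. The exponent $6/(4+p)$ is therefore optimal for polynomial-time decoders, conditionally on the hardness of this testing problem.

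**Key Words:** compressed sensing, heavy-tailed random matrices, modified restricted isometry property, low-degree lower bounds, statistical-computational gaps.

## 1 Introduction

A basic question in Compressed Sensing is which random matrices $A\in\mathbb R^{m\times N}$ allow all $s$-sparse vectors $\mathbf x$ to be computed efficiently from $\mathbf y=A\mathbf x$. Foucart and Lai [9] proved that $m\ge Cs\ln(eN/s)$ rows suffice when the entries are independent and pre-Gaussian. Their entries may all have different distributions, subject to common moment bounds. Their proof compares $\|A\mathbf x\|_1$ with an outer norm built from these distributions. That norm makes sense as soon as first moments exist, so it is natural to ask what remains of their theorem when little more is assumed.

For $\ell_1$-minimization, the limits are well understood. Lecué and Mendelson [14] showed that about $\ln N$ well-behaved moments suffice, see [8, 1] for refinements. They also showed that, with a fixed number of moments, $\ell_1$-minimization may need a power of $N$ measurements even for $s=1$. Exhaustive search, in contrast, needs no moments at all [14].

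Other decoders have been proposed for heavy tails. Li and Zhang [15] work with identically distributed stable entries. Robust gradient methods [16, 19] estimate a fixed vector from identically distributed samples. We know of no published efficient decoder that recovers all sparse vectors, with polylogarithmic dependence on $N$, for unrelated entries of infinite variance.

This paper studies independent symmetric entries with bounded $p$th moments, $1\le p<2$, and identifies the threshold
$$m\approx s^{6/(4+p)}.$$
The exponent equals $6/5$ for first moments and tends to $1$ as $p\to2$.

Above the threshold, Theorem 7.1 provides a polynomial-time decoder. It succeeds for all sparse vectors at once, and it tolerates inverse-polynomial noise together with $s$ arbitrary errors.

Below the threshold, Theorem 7.2 turns any noise-tolerant decoder into a test for an explicit planted model. It also shows that this model escapes every sum of functions that each depend on $\mathbf y$ and on at most $m^\eta$ columns, for a small $\eta>0$. Both statements are unconditional. Deducing that *every* polynomial-time decoder fails requires the unproved hypothesis that the testing problem is hard. The lower bound concerns decoders that are not told the distributions, and it takes $N$ to be a large power of $m$.

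Here is an informal explanation of the exponent. Entries of size $\sqrt m$ may occur with probability $m^{-p/2}$, and a few of them in each measurement drown the bounded entries. A column in the support then has only about $m/s$ informative entries. A vector chosen after the matrix can falsify about $s$ measurements, and the corresponding rows may contain $s\,m^{-p/2}$ large entries of each such column. The informative entries beat the resulting fluctuations when
$$m/s\gg(s\,m^{-p/2})^{1/2},\qquad\text{that is,}\qquad m\gg s^{6/(4+p)}.$$

Our decoder splits each column according to the sizes of its entries and decreases a bounded loss at successively finer scales. As in [9], the analysis compares an inner quantity with an outer quantity that depends on the distributions. The decreasing scales come from graduated non-convexity [3]. The idea of selecting groups of indices of which at least half are correct is due to Needell and Vershynin [17].

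The lower bound uses the low-degree method [10, 13] in its coordinate-degree form [12]. The planted model hides a poorly expanding set of columns, as in [2, 6]. It uses outliers to match marginal distributions, as in lower bounds for robust estimation [7, 4].

Section 2 fixes the setting. Section 3 treats a single row, Section 4 makes the estimates uniform, and Section 5 analyzes the decoder. Section 6 studies the planted model. The main theorems are assembled in Section 7.

## 2 Preliminary Results

**Definition 2.1** *Let $1\le p\le2$ and $\theta\ge2$. A random matrix is of type $(p,\theta)$ if its entries are independent, symmetric, and satisfy*
$$\mathbf P(|a_{i,j}|\ge1)\ge1/\theta\qquad\text{and}\qquad\mathbf E|a_{i,j}|^p\le\theta^p.$$

We first record that these matrices present no information-theoretic obstacle. The argument is that of [14, Lemma 2.3].

**Proposition 2.1** *There are $c,C>0$ depending only on $\theta$ such that, if $A$ is of type $(p,\theta)$ and $m\ge Cs\ln(eN/s)$, the following holds with probability at least $1-e^{-cm}$. For all $s$-sparse $\mathbf x$ and all $\mathbf e$, any $s$-sparse minimizer $\mathbf z$ of $\|A\mathbf x+\mathbf e-A\mathbf z\|_\infty$ satisfies $\|\mathbf x-\mathbf z\|_2\le C\|\mathbf e\|_\infty$.*

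**Proof.** For a unit vector $\mathbf v$, the variable $Z=\sum_jv_j^2\mathbf 1_{\{|a_{i,j}|\ge1\}}\in[0,1]$ is at least $1/(2\theta)$ with probability at least $1/(2\theta)$. Given the magnitudes of the entries, the Paley–Zygmund inequality yields $|(A\mathbf v)_i|\ge\sqrt Z/2$ with probability at least $3/16$.

The sets $\{\mathbf a:|\langle\mathbf a,\mathbf v\rangle|\ge c\}$, with $\mathbf v$ $2s$-sparse, have VC dimension $O(s\ln(eN/s))$. The uniform deviation inequality for VC classes requires only independence of the rows. It gives $\|A\mathbf v\|_\infty\ge c\|\mathbf v\|_2$ for all such $\mathbf v$. Apply this to $\mathbf x-\mathbf z$. ■

**Parameters.** Until the end of Section 5, $A$ is of type $(p,\theta)$ and $\eta\in(0,1/100]$ is fixed. Constants $c,C$ depend only on $\theta$ and $\eta$, and $m$ is larger than such a constant. We assume that
$$k:=\lceil10s\ln(eN)\rceil\le m^{(4+p)/6-10\eta},\tag{1}$$
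and we set
$$L=\ln m,\qquad\kappa=km^\eta,\qquad n=1+km^{-p/2+7\eta},\qquad\rho_*=m^{-\eta}\sqrt{m/k}.$$
Condition (1) gives
$$\rho_*\ge m^{4\eta},\qquad\kappa\sqrt n\le m^\eta\big(k+k^{3/2}m^{-p/4+7\eta/2}\big)\le2m^{1-9\eta}.\tag{2}$$

**Splitting the columns.** Let $\tau_l=2^{l+1}\theta^2$ for $0\le l\le l_*:=\lceil2\log_2m\rceil$. Define a matrix $B$, with columns indexed by pairs $\alpha=(j,l)$, by
$$b_{i,(j,0)}=a_{i,j}\mathbf 1_{\{|a_{i,j}|\le\tau_0\}},\qquad b_{i,(j,l)}=a_{i,j}\mathbf 1_{\{\tau_{l-1}<|a_{i,j}|\le\tau_l\}}\quad(l\ge1).$$
For a vector $\mathbf v=(v_{j,l})$, write $\mathbf v=\mathbf v^0+\mathbf v^+$, where $\mathbf v^0$ retains the coordinates with $l=0$. The set $\operatorname{supp}\mathbf v$ consists of the indices $j$ for which some $v_{j,l}$ is nonzero. We have
$$(B\mathbf v)_i=\sum_jt_{i,j},\qquad t_{i,j}:=\sum_lb_{i,(j,l)}v_{j,l}.$$
The $t_{i,j}$ are independent and symmetric, and each consists of at most one nonzero term.

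**Inner and outer quantities.** In place of the outer norm of [9], we use
$$M(\mathbf v)=\frac1m\sum_i\min\{1,M_i(\mathbf v)\},\qquad M_i(\mathbf v)=\sum_j\mathbf E\min\{1,t_{i,j}^2\}.$$
In place of the inner norm, we use the loss
$$\Phi(t)=1-\Big(\frac{\sin(t/2)}{t/2}\Big)^2=\int_{-1}^1(1-\cos\omega t)(1-|\omega|)\,d\omega,\qquad\varphi:=\Phi'.$$
Note that $c\min\{1,t^2\}\le\Phi(t)\le1$, that $|\varphi(t)|\le\min\{1,C/t^2\}$, and that $|\varphi'|\le1$.

We work on the set
$$\mathcal V=\{\mathbf v:\ \operatorname{card}(\operatorname{supp}\mathbf v)\le4s,\ \|\mathbf v\|_2\le m^{2\eta}/\rho_*\}.$$
Since $\mathbf E\min\{1,t_{i,j}^2\}\le\theta^p\max_l|v_{j,l}|^p$, every $\mathbf v\in\mathcal V$ satisfies
$$\|\mathbf v\|_2\le m^{-2\eta},\qquad\mathbf E\min\{1,t_{i,j}^2\}\le\tfrac14,\qquad M_i(\mathbf v)\le\theta^pk^{1-p/2}\|\mathbf v\|_2^p\le n-1.\tag{3}$$

## 3 Estimates for a Single Row

Fix $\mathbf v\in\mathcal V$. Call a coordinate $(j,l)$ *small* if $\tau_l|v_{j,l}|\le1$, and let $\mathbf v^\flat$ be the restriction of $\mathbf v$ to its small coordinates. By (3), all coordinates with $l=0$ are small. Put
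$$H_i(\mathbf h)=\mathbf E(B\mathbf h)_i^2=\sum_\alpha h_\alpha^2\,\mathbf Eb_{i,\alpha}^2,\qquad S_i(\mathbf v,\mathbf h)=\mathbf E\big[(B\mathbf h)_i\,\varphi((B\mathbf v)_i)\big].$$
Although $\varphi$ is not monotone, the compact Fourier support of the loss gives $S_i$ the right sign.

**Lemma 3.1** *For $\mathbf v\in\mathcal V$ and every $i$:*

(a) $c\min\{1,M_i(\mathbf v)\}\le\mathbf E\Phi((B\mathbf v)_i)\le2\min\{1,M_i(\mathbf v)\}$;

(b) $\mathbf E\varphi((B\mathbf v)_i)^2\le C(1+H_i(\mathbf v^\flat))^{-1/2}$;

(c) *if $\mathbf h$ is the restriction of $\mathbf v$ to a set of small coordinates, then* $S_i(\mathbf v,\mathbf h)\ge\frac1{12}e^{-4M_i(\mathbf v)}H_i(\mathbf h)$;

(d) *for $K\ge1$,* $\ \min\{1,M_i(K\mathbf v)\}\le4\min\{1,M_i(\mathbf v)\}+CK^2S_i(\mathbf v,\mathbf v^\flat)$.

**Proof.** Write $t_j=t_{i,j}$, $r=\sum_jt_j$, and $M_i=M_i(\mathbf v)$. We may assume $M_i>0$. For $|\omega|\le1$, set
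$$\chi_j(\omega)=\mathbf E\cos\omega t_j,\qquad U(\omega)=\sum_j(1-\chi_j(\omega)).$$
By (3), we have $\chi_j\ge1/2$. Since also $0\le U\le2M_i$,
$$e^{-4M_i}\le\prod_j\chi_j(\omega)=\mathbf E\cos\omega r\le e^{-U(\omega)}.\tag{4}$$

(a) The upper bound follows from $1-\prod_j\chi_j\le U$. For the lower bound, concavity gives $1-e^{-U}\ge(1-e^{-2M_i})U/(2M_i)$. Moreover, $\int_{-1}^1U(\omega)(1-|\omega|)d\omega=\sum_j\mathbf E\Phi(t_j)\ge cM_i$.

(b) We use Esseen's classical argument. The small coordinates give $U(\omega)\ge\omega^2H_i(\mathbf v^\flat)/4$. For any real $u$, (4) then yields
$$\mathbf P(|r-u|\le1)\le2\,\mathbf E(1-\Phi(r-u))\le2\int_{-1}^1e^{-U(\omega)}d\omega\le C(1+H_i(\mathbf v^\flat))^{-1/2}.$$
Sum over $u\in\mathbb Z$, using the decay of $\varphi$.

(c) Write $(B\mathbf h)_i=\sum_jq_j$, where $q_j\in\{0,t_j\}$ and $|q_j|\le1$. Independence and symmetry give
$$S_i(\mathbf v,\mathbf h)=\int_{-1}^1\sum_j\mathbf E[\omega q_j\sin\omega q_j]\prod_{j'\ne j}\chi_{j'}(\omega)\,(1-|\omega|)\,d\omega.$$
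Now use (4), the inequality $u\sin u\ge u^2/2$ for $|u|\le1$, and $\int_{-1}^1\omega^2(1-|\omega|)d\omega=1/6$.

(d) A nonzero term $t_j$ coming from a coordinate that is not small has $|t_j|>1/2$. Hence $M_i(K\mathbf v)\le4M_i+K^2H_i(\mathbf v^\flat)$. If $M_i\le1$, we conclude by (c). If $M_i>1$, the claim follows from $S_i(\mathbf v,\mathbf v^\flat)\ge0$. ■

Two test vectors will be needed. Let $\mathbf v^\natural=\mathbf v^0/(\tau_0\|\mathbf v^0\|_2)$, with $\mathbf v^\natural=0$ if $\mathbf v^0=0$. The *test pairs* of $\mathbf v$ are
$$(\mathbf h,\nu)=(\mathbf v^\flat,n)\qquad\text{and}\qquad(\mathbf h,\nu)=(\mathbf v^\natural,2).$$
In both cases, $\|\mathbf h\|_2\le1$, $|b_{i,\alpha}h_\alpha|\le1$, and $1+H_i(\mathbf h)\le\nu$. Set
$$\Delta_\nu=(\kappa\sqrt\nu/m)^{1/2},\qquad\lambda=\Delta_\nu/\sqrt\nu.$$
In view of (2), we have
$$\lambda\sqrt\nu=\frac{\kappa}{\lambda m}=\Delta_\nu\le m^{-4\eta}.\tag{5}$$
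Finally, for $f\in[-1,1]$, define
$$Y_i(f)=f\,(B\mathbf h)_i-\lambda f^2\sum_\alpha b_{i,\alpha}^2h_\alpha^2.$$

**Lemma 3.2** *For either test pair,*
$$\mathbf E\exp\big(-\lambda Y_i(\varphi((B\mathbf v)_i))\big)\le\exp\big(-\lambda S_i(\mathbf v,\mathbf h)+C\lambda^2L^2\sqrt\nu\big).$$
*For deterministic $f\in[-1,1]$, we have $\mathbf E\exp(-\lambda Y_i(f))\le C$.*

**Proof.** Put $q=(B\mathbf h)_i$, $Q=\sum_\alpha b_{i,\alpha}^2h_\alpha^2$, $W=|q|+\lambda Q$, and $R=(1+H_i(\mathbf h))^{1/2}$. Both $q$ and $Q$ are sums over $j$ of independent terms bounded by one. Therefore $\mathbf Ee^{\pm q/R}\le e$ and $\mathbf Ee^{Q/R^2}\le e^2$.

By (5), $\lambda R\le1/(4L)$. It follows that $\mathbf Ee^{W/(2R)}\le C$, and then that
$$(\mathbf EZ^L)^{1/L}\le CL^2R^2,\qquad\text{where }Z:=Q+W^2e^{\lambda W}.$$
From $e^u\le1+u+u^2e^{|u|}$ and $|Y_i(f)|\le|f|W$, we obtain
$$e^{-\lambda Y_i(f)}\le1-\lambda fq+\lambda^2f^2Z.$$
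This proves the claim for deterministic $f$.

For $f=\varphi((B\mathbf v)_i)$, we have $\mathbf Ef^2\le C/R$. This is Lemma 3.1(b) for the first test pair, and it is trivial for the second. Since $R\le\sqrt\nu\le m$, Hölder's inequality gives
$$\mathbf Ef^2Z\le(C/R)^{1-1/L}\,CL^2R^2\le CL^2\sqrt\nu.\qquad■$$

## 4 Modified Restricted Isometry Property

Say that $\mathbf r\in\mathbb R^m$ is *close* to $B\mathbf v$ if $|r_i-(B\mathbf v)_i|\le m^{-20}$ for all but at most $k$ indices $i$. The decoder uses the statistics
$$G_\alpha(\mathbf r)=\sum_ib_{i,\alpha}\varphi(r_i),\qquad V_\alpha(\mathbf r)=1+\sum_ib_{i,\alpha}^2\varphi(r_i)^2,\qquad\mathcal E_j(\mathbf r)=\sum_l\frac{G_{j,l}(\mathbf r)^2}{V_{j,l}(\mathbf r)}.$$

**Theorem 4.1** *With probability at least $1-e^{-k}$, the following hold for all $\mathbf v\in\mathcal V$ and all $\mathbf r$ close to $B\mathbf v$. First,*
$$cM(\mathbf v)-m^{-\eta}\le\frac1m\sum_i\Phi(r_i)\le2M(\mathbf v)+m^{-\eta}.\tag{6}$$
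*Second, for every set $J$ disjoint from $\operatorname{supp}\mathbf v$ with $\operatorname{card}(J)\le2s$,*
$$\sum_{j\in J}\mathcal E_j(\mathbf r)\le\kappa.\tag{7}$$
*Third, for both test pairs of $\mathbf v$,*
$$\frac1m\sum_iS_i(\mathbf v,\mathbf h)\le\frac1m\sum_\alpha\big(h_\alpha G_\alpha(\mathbf r)-\lambda h_\alpha^2V_\alpha(\mathbf r)\big)+CL^2\Delta_\nu.\tag{8}$$

**Proof.** We first fix $\mathbf v$, a test pair, a set $J$, a set $I$ of at most $k$ exceptional rows, and numbers $f_i\in[-1,1]$ for $i\in I$. For $i\notin I$, put $f_i=\varphi((B\mathbf v)_i)$. We form $G$, $V$, and $\mathcal E$ with $f_i$ in place of $\varphi(r_i)$.

By Hoeffding's inequality, the average $m^{-1}\sum_i\Phi((B\mathbf v)_i)$ is within $m^{-\eta}/2$ of its mean, except with probability $2\exp(-m^{1-2\eta}/2)\le e^{-\kappa}$. The mean is controlled by Lemma 3.1(a). The exceptional rows alter the average by at most $k/m\le m^{-10\eta}$.

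Next, condition on all magnitudes and on the columns outside $J$. The variables $X_\alpha=G_\alpha/\sqrt{V_\alpha}$, for $\alpha=(j,l)$ with $j\in J$, are then Rademacher sums of variance at most one. They involve disjoint sets of signs, so they are independent. Since $\mathbf Ee^{X_\alpha^2/4}\le\sqrt2$,
$$\mathbf P\Big(\sum_{j\in J}\mathcal E_j>\kappa/2\Big)\le2^{s(l_*+1)}e^{-\kappa/8}\le e^{-\kappa/10}.$$

Finally, Lemma 3.2 and Markov's inequality show that, except with probability $e^{-\kappa}$,
$$\sum_iY_i(f_i)\ge\sum_{i\notin I}S_i(\mathbf v,\mathbf h)-C\lambda L^2\sqrt\nu\,m-\frac{\kappa+Ck}{\lambda}.$$
We also have
$$\sum_{i\in I}S_i(\mathbf v,\mathbf h)\le k\sqrt\nu\le\frac\kappa\lambda,\qquad\sum_\alpha(h_\alpha G_\alpha-\lambda h_\alpha^2V_\alpha)=\sum_iY_i(f_i)-\lambda\|\mathbf h\|_2^2.$$
Together with (5), this gives (8) for the fixed data.

It remains to take a union bound. There are at most $\exp(CkL)$ choices for $\operatorname{supp}\mathbf v$, $J$, $I$, and the kind of test pair. For each choice, the possible triples $(\mathbf v,\mathbf h,(f_i)_{i\in I})$ form a subset of a cube $[-1,1]^d$ with $d\le8s(l_*+1)+k$. Choose an $m^{-30}$-net inside this subset for the maximum norm. The total number of net points is at most $\exp(CkL^2)\le e^{\kappa/100}$. The three estimates thus hold at all net points with probability at least $1-e^{-k}$.

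All entries of $B$ are bounded by $\tau_{l_*}\le Cm^2$. Passing from general data to a nearest net point therefore changes each $f_i$, and each nonexceptional $\Phi(r_i)$, by at most $2m^{-20}$. Using $V_\alpha\ge1$ and $G_\alpha^2\le mV_\alpha$, we get $|\partial(G_\alpha^2/V_\alpha)/\partial f_i|\le4m\tau_{l_*}$. Hence each of $\sum_{j\in J}\mathcal E_j$, $\sum_iY_i$, and $\sum_iS_i$ changes by at most one. These errors are absorbed in (6)–(8). ■

## 5 Sparse Recovery

We now describe a procedure that approximates a sparse vector of the unit ball within $1/4$. Given $\mathbf y\in\mathbb R^m$, define
$$F_\rho(\mathbf z)=\frac1m\sum_i\Phi\Big(\frac{(\mathbf y-B\mathbf z)_i}{\rho}\Big)+P(\mathbf z),\qquad P(\mathbf z)=m^{-3\eta}\|\mathbf z^+\|_2^2+(\|\mathbf z^0\|_2-1)_+^2.$$
For $T\subseteq\{1,\dots,N\}$, let $\nabla_T$ denote the gradient in the coordinates $(j,l)$ with $j\in T$.

Start with $T=\emptyset$ and $\mathbf z=0$. For $t=\lceil1/\eta\rceil,\dots,1,0$, carry out the following *stage* with $\rho=\rho_*m^{t\eta}$.

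1. While $\|\nabla_TF_\rho(\mathbf z)\|_2>m^{-4}$, replace $\mathbf z$ by $\mathbf z-m^{-6}\nabla_TF_\rho(\mathbf z)$.
2. Put $\mathbf r=(\mathbf y-B\mathbf z)/\rho$, and sort the numbers $\mathcal E_j(\mathbf r)$, $j\notin T$, as $\mathcal E_{(1)}\ge\mathcal E_{(2)}\ge\cdots$. If $u\,\mathcal E_{(u)}>2\kappa$ for some $u\le2s$, add the first $u$ indices to $T$ and return to Step 1. Otherwise, end the stage.

The output is $\mathbf z^0$, viewed as a vector of $\mathbb R^N$. For $\mathbf w\in\mathbb R^N$, define $\widetilde{\mathbf w}$ by $\widetilde w_{j,l}=w_j$.

**Theorem 5.1** *Assume the conclusions of Theorem 4.1. If $\mathbf w$ is $2s$-sparse, $\|\mathbf w\|_2\le1$, and $\mathbf y$ is close to $B\widetilde{\mathbf w}$, then the procedure stops after a number of operations polynomial in $m$ and $N$, and $\|\mathbf w-\mathbf z^0\|_2\le1/4$.*

**Proof.** Put $\mathbf v=(\widetilde{\mathbf w}-\mathbf z)/\rho$. Since $\rho\ge1$, the residual $\mathbf r$ is always close to $B\mathbf v$. We maintain two properties: $F_\rho(\mathbf z)\le1$, and at least half of $T$ lies in $\operatorname{supp}\mathbf w$.

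The first property gives $\|\mathbf z^+\|_2^2\le m^{3\eta}$ and $\|\mathbf z^0\|_2\le2$, hence $\|\widetilde{\mathbf w}-\mathbf z\|_2\le m^{2\eta}$. The second gives $\operatorname{card}(T\cup\operatorname{supp}\mathbf w)\le4s$. Together, they show that $(\widetilde{\mathbf w}-\mathbf z)/\rho'\in\mathcal V$ for every $\rho'\ge\rho_*$.

*Within a stage.* On the coordinates indexed by $T$, the gradient of $F_\rho$ has Lipschitz constant at most $4s\tau_{l_*}^2+2\le m^6$. Each gradient step therefore lowers $F_\rho$ by at least $m^{-14}/2$.

Suppose that Step 2 adds $u$ indices, and let $J$ consist of those outside $\operatorname{supp}\mathbf w$. By (7), $\operatorname{card}(J)\,\mathcal E_{(u)}\le\kappa$, so that $\operatorname{card}(J)<u/2$. Both properties thus persist. The stage involves at most $2m^{14}$ gradient steps and $2s$ enlargements of $T$.

*At the end of a stage.* Let $(\mathbf h,\nu)$ be a test pair of $\mathbf v$. We bound the sum on the right-hand side of (8).

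Outside $T$, the vector $\mathbf h$ is supported on at most $2s$ indices $j$. By the stopping rule, their values $\mathcal E_j$ add up to at most $2\kappa\sum_{u\le2s}1/u\le C\kappa L$. Since $h_\alpha G_\alpha-\lambda h_\alpha^2V_\alpha\le G_\alpha^2/(4\lambda V_\alpha)$, these indices contribute at most $C\kappa L/(\lambda m)=CL\Delta_\nu$.

On $T$, we use the identity $G_\alpha/m=\rho\,\partial_\alpha P-\rho\,\partial_\alpha F_\rho$. The gradient of $P$ vanishes outside $T$, and $\rho\|\nabla_TF_\rho\|_2\le m^{-2}\le\Delta_\nu$. Therefore (8) becomes
$$\frac1m\sum_iS_i(\mathbf v,\mathbf h)\le\rho\,\langle\nabla P(\mathbf z),\mathbf h\rangle+CL^2\Delta_\nu.\tag{9}$$

The second term of $P$ is convex, nonnegative, and zero at $\widetilde{\mathbf w}$. Its derivative in the direction $\mathbf v^0$ is thus nonpositive. For the first term of $P$, we use $z_\alpha(\widetilde w_\alpha-z_\alpha)\le\widetilde w_\alpha^2/4$. Applying (9) to the two test pairs now gives
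$$\frac1m\sum_iS_i(\mathbf v,\mathbf v^\flat)\le CLm^{-3\eta},\qquad\frac1m\sum_iS_i(\mathbf v,\mathbf v^\natural)\le CL^2\sqrt{\kappa/m}.\tag{10}$$

*From one stage to the next.* Let $K=m^\eta$. By (6), Lemma 3.1(d), and (10),
$$\begin{aligned}F_{\rho/K}(\mathbf z)&\le2M(K\mathbf v)+m^{-\eta}+P(\mathbf z)\\&\le8M(\mathbf v)+CLm^{-\eta}+P(\mathbf z)\le C\big(F_\rho(\mathbf z)+Lm^{-\eta}\big).\end{aligned}$$
In the first stage, $\rho\ge m$ and $M_i(\widetilde{\mathbf w}/\rho)\le\theta^2\sqrt{2s}/m$, so that $F_\rho(0)\le3m^{-\eta}$. The number of stages depends only on $\eta$. By induction, $F_\rho(\mathbf z)\le CLm^{-\eta}\le1$ throughout, as required.

*The last stage.* Here (6) gives $M(\mathbf v)\le1/2$, so at least half of the rows satisfy $M_i(\mathbf v)\le1$. Markov's inequality gives $\mathbf P(|a_{i,j}|>\tau_0)\le1/(2\theta)$, whence $H_i(\mathbf v^0)\ge\|\mathbf v^0\|_2^2/(2\theta)$. Lemma 3.1(c) then yields $m^{-1}\sum_iS_i(\mathbf v,\mathbf v^\natural)\ge c\|\mathbf v^0\|_2$. By (10),
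$$\|\mathbf w-\mathbf z^0\|_2=\rho_*\|\mathbf v^0\|_2\le CL^2\rho_*\sqrt{\kappa/m}=CL^2m^{-\eta/2}\le\tfrac14.\qquad■$$

## 6 A Planted Model

We turn to the lower bound, with fresh notation. Fix $1\le p<2$ and $0<\eta\le(2-p)/20$. For large $m$ and $N\ge m^2$, set
$$s=4\lceil m^{(4+p)/6+2\eta}\rceil,\quad d=\frac s2,\quad\beta=\frac s{4m},\quad\tau=m^{1/2+\eta},\quad D=\lceil m^\eta\rceil,\quad g=4D,\tag{11}$$
$$\pi_0=g/d,\qquad\pi_1=\tau^{-p},\qquad\pi=(1-\beta)\pi_0+\beta\pi_1.$$
These choices give $\pi_0\le\pi_1$, as well as
$$D\pi_1/\beta=o(1),\qquad D\pi_1^2+\frac{Dg}{d^2}+\frac{g^2}{d^2\beta\pi_1}=o(1/m).\tag{12}$$
The last fraction is the one that dictates the exponent.

For $q\in[0,1]$, let $\mu_q$ be the law of a standard Gaussian variable multiplied by $\tau$ with probability $q$ and by $1$ otherwise. In the first case, we call the variable *marked*. Let $\mu_*$ be the law of the sum of $d$ independent $\mu_{\pi_0}$ variables and an independent $\mathcal N(0,N^{-2})$ variable. We define two distributions for $(A,\mathbf y)$.

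Under the *null distribution* $\mathbb Q$, the entries of $A$ have law $\mu_\pi$, those of $\mathbf y$ have law $\mu_*$, and all are independent.

Under the *planted distribution* $\mathbb P$, choose a uniformly random set $S$ of $d$ columns. The entries in the other columns are independent with law $\mu_\pi$. Independently, each row is of one of two kinds.

- With probability $1-\beta$, it is *regular*. The entries $a_{i,j}$, $j\in S$, are independent with law $\mu_{\pi_0}$, and $y_i$ is their sum plus independent $\mathcal N(0,N^{-2})$ noise.
- With probability $\beta$, it is *irregular*. The entries $a_{i,j}$, $j\in S$, are independent with law $\mu_{\pi_1}$, and $y_i$ is an independent variable with law $\mu_*$.

Given $S$ and the set of irregular rows, the matrix $A$ is of type $(p,4)$.

**Definition 6.1** *A function of $(A,\mathbf y)$ has column degree at most $D$ if it is a sum of functions in $L_2(\mathbb Q)$, each depending only on $\mathbf y$ and on at most $D$ columns of $A$.*

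This class contains all polynomials of degree at most $D$. It also allows arbitrary preliminary processing of $\mathbf y$ and of each column, such as truncation or splitting.

**Lemma 6.1** *Fix $S$ and a subset $J\subseteq S$ of cardinality $u$, $1\le u\le D$. The likelihood ratio $\Lambda$ of $(y_i,(a_{i,j})_{j\in J})$ under $\mathbb P(\,\cdot\mid S)$ with respect to $\mathbb Q$ satisfies $\mathbf E_{\mathbb Q}\Lambda^2\le1+Cu/m$, where $C$ is absolute.*

**Proof.** We also reveal the vector $\boldsymbol\xi\in\{0,1\}^J$ of marks, and the number $X$ of marked variables among the $d$ summands used to generate $y_i$. By Jensen's inequality, this can only increase the second moment. The variable $X$ is binomial with mean $g$, and it is independent of $\boldsymbol\xi$ under $\mathbb Q$.

Let $F_0$ and $F_1$ be the likelihood ratios of $\boldsymbol\xi$ in regular and irregular rows. Let $F^X$ be its likelihood ratio in a regular row given $X$. Put $t=\sum_j\xi_j$. Given $(\boldsymbol\xi,X)$, a regular row is Gaussian, and the squared canonical correlation between $(a_{i,j})_{j\in J}$ and $y_i$ is
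$$\varrho^2=\frac{u+(\tau^2-1)t}{d+(\tau^2-1)X+N^{-2}}.$$
The ratio $h$ of their joint density to the product of their densities has conditional mean $1$ and conditional second moment $1/(1-\varrho^2)$ under $\mathbb Q$. The enlarged likelihood ratio is
$$\big[(1-\beta)F_0+\beta F_1\big]+(1-\beta)\big[F^X-F_0\big]+(1-\beta)F^X\big[h-1\big].\tag{13}$$
The three terms are orthogonal, as one sees by conditioning on $(\boldsymbol\xi,X)$ and then on $\boldsymbol\xi$.

The first term equals $\mathbf E_\zeta\prod_{j\in J}(1+(\zeta-\beta)\psi_j)$, where $\zeta$ is Bernoulli with mean $\beta$ and
$$\psi_j=\frac{(\pi_1-\pi_0)(\xi_j-\pi)}{\pi(1-\pi)},\qquad\sigma^2:=\mathbf E_{\mathbb Q}\psi_j^2\le\frac{2\pi_1}\beta.$$
Its linear part vanishes, and $|\mathbf E(\zeta-\beta)^r|\le\beta$ for $r\ge2$. By (12), its second moment is at most
$$1+\beta^2\sum_{r\ge2}\binom ur\sigma^{2r}\le1+4u^2\pi_1^2\le1+u/m.$$

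For the other two terms, we distinguish the values of $t$. Note that $\mathbb Q(\boldsymbol\xi)\ge\pi^t/2$. In a regular row, given $X$, the marked positions form a uniformly random subset of $S$ of size $X$.

Suppose first that $t=0$. The conditional probability of $\boldsymbol\xi=0$ is a $(u/d)$-Lipschitz function of $X$. The second term of (13) thus contributes at most $2u^2g/d^2\le u/m$. The quantity $\varrho^2/(1-\varrho^2)$ is at most $u$, and it is at most $u/\tau^2$ when $X\ge1$. The third term thus contributes at most $2u(e^{-g}+\tau^{-2})\le u/m$.

Suppose now that $t\ge1$. The conditional probability of $\boldsymbol\xi$ is at most $(X/d)^t$. If $X\ge g/2$, then $\varrho^2\le1/2$. The event $X<g/2$ has probability at most $e^{-g/8}$, and $1/(1-\varrho^2)\le m^2$ whenever $F^X\neq0$. We also have the standard binomial estimate $\mathbf EX^{2t}\le(g+2t)^{2t}\le(2g)^{2t}$. The last two terms of (13) therefore contribute at most
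$$\sum_{t=1}^u\binom ut\frac2{\pi^t}\cdot3\Big(\frac{2g}d\Big)^{2t}\le6\sum_{t\ge1}\Big(\frac{4ug^2}{d^2\beta\pi_1}\Big)^t\le\frac um,$$
again by (12). Adding the contributions completes the proof. ■

**Theorem 6.1** *Every function $f$ of column degree at most $D$ satisfies*
$$|\mathbf E_{\mathbb P}f-\mathbf E_{\mathbb Q}f|\le\frac{Cs}{\sqrt N}\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

**Proof.** Under $\mathbb Q$, take the orthogonal Hoeffding decomposition $f=\sum_{\operatorname{card}(J)\le D}f_J(\mathbf y,A_J)$, in which $f_J$ has mean zero in each column of $J$. The vector $\mathbf y$ has the same law in both models, so $\mathbf E_{\mathbb P}f_\emptyset=\mathbf E_{\mathbb Q}f$.

Let $\operatorname{card}(J)=u\ge1$. If $J\not\subseteq S$, integrating over a column of $J\setminus S$ gives $\mathbf E_{\mathbb P}[f_J\mid S]=0$. If $J\subseteq S$, the conditional independence of the rows and Lemma 6.1 give
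$$|\mathbf E_{\mathbb P}[f_J\mid S]|\le e^{Cu/2}\|f_J\|_{L_2(\mathbb Q)}.$$
Since $\mathbb P(J\subseteq S)\le(d/N)^u$, the Cauchy–Schwarz inequality yields
$$|\mathbf E_{\mathbb P}f-\mathbf E_{\mathbb Q}f|^2\le\operatorname{Var}_{\mathbb Q}f\,\sum_{u\ge1}\frac{N^u}{u!}\Big(\frac dN\Big)^{2u}e^{Cu}\le\frac{C'd^2}N\operatorname{Var}_{\mathbb Q}f.\qquad■$$

## 7 Main Theorems

Running times count arithmetic operations, comparisons, and evaluations of elementary functions.

**Theorem 7.1** *Let $1\le p\le2$, $\theta\ge2$, and $\varepsilon>0$. There are a constant $C$ and a deterministic algorithm, depending only on these parameters, with the following property. Suppose that $A\in\mathbb R^{m\times N}$ is of type $(p,\theta)$ and that*
$$m\ge C\big(s\ln(eN)\big)^{6/(4+p)+\varepsilon}.$$
*Then, with probability at least $1-(eN)^{-s}$, the following holds simultaneously for all $0<\delta\le R$, all $s$-sparse $\mathbf x$ with $\|\mathbf x\|_2\le R$, and all $\mathbf e$ with $|e_i|\le m^{-20}\delta$ for all but $s$ indices. Given $A$, $\mathbf y=A\mathbf x+\mathbf e$, $s$, $R$, and $\delta$, the algorithm returns an $s$-sparse vector $\widehat{\mathbf x}$ with*
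$$\|\mathbf x-\widehat{\mathbf x}\|_2\le\delta$$
*in $\operatorname{poly}(m,N)\ln(2R/\delta)$ operations.*

**Proof.** Choose $\eta$ small and $C$ large enough for (1) to hold. An entry exceeds $\tau_{l_*}$ in absolute value with probability at most $m^{-2}$. The probability that some set of at most $2s$ columns contains $k/2$ or more such entries is therefore at most
$$(eN)^{2s}(2s/m)^{k/2}\le e^{-k/2}.$$
We exclude this event and the exceptional event of Theorem 4.1.

Put $\mathbf x_0=0$ and $\delta_t=2^{-t}R$. Suppose that $\mathbf x_t$ is $s$-sparse, that $\|\mathbf x-\mathbf x_t\|_2\le\delta_t$, and that $\delta_t>\delta$. Then $\mathbf w=(\mathbf x-\mathbf x_t)/\delta_t$ is a $2s$-sparse vector of the unit ball. The vectors $A\mathbf w$ and $B\widetilde{\mathbf w}$ differ in fewer than $k/2$ rows. Hence $(\mathbf y-A\mathbf x_t)/\delta_t$ is close to $B\widetilde{\mathbf w}$.

Theorem 5.1 provides $\mathbf z^0$ with $\|\mathbf x-\mathbf x_t-\delta_t\mathbf z^0\|_2\le\delta_t/4$. Let $\mathbf x_{t+1}$ be a best $s$-term approximation to $\mathbf x_t+\delta_t\mathbf z^0$. Since $\mathbf x$ is $s$-sparse, this at most doubles the error, so that $\|\mathbf x-\mathbf x_{t+1}\|_2\le\delta_{t+1}$. We stop as soon as $\delta_t\le\delta$. ■

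For $a>0$, call a decoder *$a$-stable of order $s$* if, for every random matrix of type $(p,4)$ of the given size, the following holds with probability at least $1/2$. For all $s$-sparse $\mathbf x$ with $\|\mathbf x\|_2\le\sqrt s$ and all $\mathbf e$ with $\|\mathbf e\|_\infty\le m^{-a}$, it maps $(A,A\mathbf x+\mathbf e)$ to a vector within Euclidean distance $1/3$ of $\mathbf x$.

Theorem 7.1 supplies a polynomial-time $21$-stable decoder above the threshold. In the next theorem, $m$ is of order $s^{6/(4+p)-\varepsilon}$, where $\varepsilon\to0$ as $\eta\to0$.

**Theorem 7.2** *Let $1\le p<2$, $0<\eta\le(2-p)/20$, and $a>0$. Let $s$ be as in (11), and let $N=m^b$ for a fixed integer $b\ge3a+15$. As $m\to\infty$, the distributions of Section 6 have the following properties.*

(a) *Every $f$ of column degree at most $m^\eta$ satisfies* $|\mathbf E_{\mathbb P}f-\mathbf E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}$.

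(b) *One call to an $a$-stable decoder of order $s$ for $m\times2N$ matrices, together with polynomial-time randomized computation, yields a test that accepts with probability at least $1/2-o(1)$ under $\mathbb P$ and with probability $o(1)$ under $\mathbb Q$.*

*Consequently, if no polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$ with constant advantage, then no such decoder runs in polynomial time.*

**Proof.** Part (a) is Theorem 6.1. For (b), we absorb the irregular rows into the sparse vector.

Let $H=N^{1/3}\ge m^{a+5}$. Append to $A$ a further $N$ columns with independent symmetric entries, of magnitude $H$ with probability $H^{-p}$ and of magnitude $1$ otherwise. Call the result $A'$. Under $\mathbb P$, given $S$ and the set $I$ of irregular rows, $A'$ is of type $(p,4)$.

With probability $1-o(1)$ under $\mathbb P$, the following all hold:

- the set $I$ has at most $s/2$ elements;
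- the differences $u_i=y_i-\sum_{j\in S}a_{i,j}$ satisfy $|u_i|\le m^3$ for $i\in I$ and $|u_i|\le m/N$ for $i\notin I$;
- for each row $i$, some appended column $j(i)$ has exactly one entry of magnitude $H$, located in row $i$.

The first two claims follow from binomial and Gaussian tail bounds. The third fails with probability at most $m\exp(-N^{1/3}/2)$.

Define $x_j=1$ for $j\in S$, define $x_{j(i)}=u_i/a'_{i,j(i)}$ for $i\in I$, and set all other coordinates to zero. Then $\mathbf x$ is $s$-sparse, $\|\mathbf x\|_2\le\sqrt s$, and
$$\|\mathbf y-A'\mathbf x\|_\infty\le m/N+m^4/H\le m^{-a}.$$
The guarantee of the decoder holds for all sparse vectors, so it applies to this $\mathbf x$ even though $\mathbf x$ depends on $A'$. Let $\widehat{\mathbf x}$ be its output on $(A',\mathbf y)$. With probability at least $1/2-o(1)$, the set $\widehat S=\{j\le N:\widehat x_j>1/2\}$ equals $S$.

The test accepts if $\operatorname{card}(\widehat S)=d$ and $|y_i-\sum_{j\in\widehat S}a_{i,j}|\le1/m$ for at least $m/2$ rows. Under $\mathbb P$, it accepts with probability at least $1/2-o(1)$. Under $\mathbb Q$, the $y_i$ are independent of $A$ and of each other, and their densities are bounded by $1/2$. A union bound over the possible sets of columns and rows bounds the acceptance probability by $N^d2^mm^{-m/2}$. This tends to zero because $d=o(m)$. ■

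**Remark 7.1** *With the parameters of Theorem 7.2, exhaustive search is $a$-stable by Proposition 2.1. Any obstruction in this range is therefore computational.*

**Remark 7.2** *Part (a) is evidence for the hardness hypothesis and does not prove it. Low-degree predictions are known to fail for some problems [5, 11], notably for noiseless ones that admit lattice methods [18]. This is why the planted model includes inverse-polynomial noise. We claim no lower bound for decoders that require exact data, nor for matrices with identically distributed entries.*

## References

[1] Abdalla, P. and C. Kümmerle, Dictionary-sparse recovery from heavy-tailed measurements, arXiv:2101.08298.

[2] Applebaum, B., B. Barak, and A. Wigderson, Public-key cryptography from different assumptions, Proc. STOC, 2010.

[3] Blake, A. and A. Zisserman, *Visual Reconstruction*, MIT Press, 1987.

[4] Brennan, M. and G. Bresler, Reducibility and statistical-computational gaps from secret leakage, Proc. COLT, 2020.

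[5] Buhai, R.-D., J.-T. Hsieh, A. Jain, and P. K. Kothari, The quasi-polynomial low-degree conjecture is false, Preprint, 2025.

[6] Chlamtáč, E., M. Dinitz, and Y. Makarychev, Minimizing the union: tight approximations for small set bipartite vertex expansion, Proc. SODA, 2017.

[7] Diakonikolas, I., D. M. Kane, and A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, Proc. FOCS, 2017.

[8] Dirksen, S., G. Lecué, and H. Rauhut, On the gap between RIP-properties and sparse recovery conditions, arXiv:1504.05073.

[9] Foucart, S. and M.-J. Lai, Sparse recovery with pre-Gaussian random matrices, Studia Math., 200(2010), 91–102.

[10] Hopkins, S. B., *Statistical Inference and the Sum of Squares Method*, Ph.D. thesis, Cornell University, 2018.

[11] Jia, H. and A. Vijayaraghavan, Low-degree method fails to predict robust subspace recovery, arXiv:2603.02594.

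[12] Kunisky, D., Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing, Preprint, 2024.

[13] Kunisky, D., A. S. Wein, and A. S. Bandeira, Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio, arXiv:1907.11636.

[14] Lecué, G. and S. Mendelson, Sparse recovery under weak moment assumptions, J. Eur. Math. Soc., 19(2017), 881–904.

[15] Li, P. and C.-H. Zhang, Exact sparse recovery with L0 projections, arXiv:1302.0895.

[16] Liu, L., T. Li, and C. Caramanis, High dimensional robust M-estimation: arbitrary corruption and heavy tails, Preprint, 2019.

[17] Needell, D. and R. Vershynin, Uniform uncertainty principle and signal recovery via regularized orthogonal matching pursuit, Found. Comput. Math., 9(2009), 317–334.

[18] Zadik, I., M. J. Song, A. S. Wein, and J. Bruna, Lattice-based methods surpass sum-of-squares in clustering, Proc. COLT, 2022.

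[19] Zhou, K., X. Zhang, W. Zhang, and D. Wang, Two-stage robust sparse gradient methods for regression under heavy-tailed designs, arXiv:2601.05669.
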